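\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\title{Minimax estimation of plane similarities on a regular grid\\
Uniformly convex reference curves at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curves produced by a computer code carry little noise, so the grid limits how accurately they can be registered. We determine this limit in the plane similarity model of Fournier, Grihon and Klein, with their random grid replaced by $N+1$ equispaced stations. The reference curve has its second derivative between two positive constants and is known, exactly, only at the stations. Its image is observed at the same stations with Gaussian noise of known level $\sigma\in[0,1]$. When the angle is kept away from zero, the minimax rate for the angle and the scale is
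\[
\sigma N^{-1/2}+\sigma^{2/3}N^{-1}+\sigma^{1/3}N^{-5/3}+N^{-5/2}.
\]
Each term dominates for some range of $\sigma$. The exponents come from the smallest number of integer points that can lie near a convex arc. The rate is attained by least squares on a selected set of stations. If angles near zero are allowed, the minimax rate becomes $\sigma N^{-1/2}+N^{-2}$, and least squares on all the stations attains it.

\medskip\noindent
\textit{Keywords:} Registration of curves, Minimax lower bound, Integer points close to a curve

\medskip\noindent
\textit{MSC Classification:} 62C20, 62F12, 11P21
\end{abstract}

\section{Introduction}

A family of similar curves can often be summarized by one reference curve and a few deformation parameters per curve. The estimation of these parameters has a long history (see for example \cite{lawton,hardle,gamboa,vimond}). We refer to \cite{bigot} for lower bounds in deformable models and to \cite{arias} for the matching of a known, possibly non-smooth, template. In these works the source of error is the noise.

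Motivated by the bending moments of an aircraft wing, Fournier, Grihon and Klein \cite{fgk} introduced a model in which the graph of the reference is rotated and then rescaled. They treat in particular a reference that is known only on the observation grid. They interpolate it linearly and fit the parameters by least squares. For a uniform random grid and a fixed noise level, they obtain the same Gaussian limit as with a fully known reference. The interpolation error is thus negligible, as the emulation error is assumed to be in the calibration theory of \cite{tuo}. However, the curves in their application are computed by a code at fixed stations. It is therefore natural to ask how far the accuracy can be pushed when the noise becomes small or vanishes.

We answer this question, up to constants, for equispaced stations and for references whose second derivative lies between two positive constants. Such a curve is determined by its grid values only up to $N^{-2}$, so one might expect the rate $\sigma N^{-1/2}+N^{-2}$. This is correct if the angle may be arbitrarily close to zero (Theorem \ref{th:all}). If the angle is kept away from zero, the minimax rate has four regimes and goes down to $N^{-5/2}$ (Theorem \ref{th:main}).

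The gain comes from the distinctive feature of the model of \cite{fgk}: the horizontal displacement of a point depends on its height. The grid and its image then behave like the two scales of a vernier. Some stations fall very near the image of another station, and there the interpolation error is small. These coincidences correspond to integer points close to an arc of length of order $N$ and curvature of order $1/N$. The smallest possible number of integer points within distance $\gamma$ of such an arc is of order
\begin{equation}\label{eq:L}
L_N(\gamma):=\min(N\gamma,\;N^2\gamma^4)
\end{equation}
once $\gamma$ exceeds a large multiple of $N^{-1/2}$. That every arc has this many points belongs to the classical theory of integer points close to a curve (see \cite{bambah,huxley89,huxley96}). For the statistical lower bound we construct arcs that have no more, by tuning the tangents of rational slope. Convex curves tuned to the lattice go back to Jarn\'ik \cite{jarnik}; see also \cite{iss}.

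The closest statistical work that we know is that of Gao and Han \cite{gao} on treatment effects, from which we take the idea of keeping only the best matched observations. In their fixed design the two grids have a known constant offset, and in their random design the good matches occur by chance. Here the matches are forced by the curvature, and they depend on both the unknown curve and the unknown parameter.

Section \ref{sec:model} gives the model, the estimators and the two theorems. Section \ref{sec:ex} illustrates them. The proofs are gathered in Section \ref{sec:proofs}, and Section \ref{sec:end} lists some open questions.

\section{Framework, model and analytic results}\label{sec:model}

\subsection{The observations}

The stations are $x_j=j/N$, $j=0,\dots,N$. We observe the exact values $f(x_j)$ of an unknown reference $f$, and noisy values of one transformed curve at the same stations.

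\begin{notation}
For a real $t$, $\|t\|$ is the distance from $t$ to $\Z$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed quantities $a,A,\Theta,\Theta',M$ introduced below and, within a lemma, on the quantities fixed in its statement. All statements hold for $N\ge N_0$, where $N_0$ has the same dependence. In particular $c$, $C$ and $N_0$ do not depend on the noise level.
\end{notation}

\subsection{Transformation model}

\begin{definition}
For $0<a<A$, let
\[
\F:=\{f\in C^2([0,1]):\ f(1)=f'(1)=0,\ a\le f''\le A\}.
\]
\end{definition}

Let $f\in\F$, $b=f(0)\in[a/2,A/2]$ and $\alpha=(\theta,\lambda)$. Put $w=\cos\theta+b\sin\theta$. The transformation of \cite{fgk} is the affine map
\[
T_\alpha(x,y)=\Big(1+\frac{(x-1)\cos\theta-y\sin\theta}{w},\ \lambda\big((x-1)\sin\theta+y\cos\theta\big)\Big).
\]
It rotates the graph about $(1,0)$, brings its abscissas back to $[0,1]$ and multiplies its ordinates by $\lambda$. We use the following assumptions.

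\begin{itemize}
\item[] \textbf{(A1)}: $\Theta=[-\theta_0,\theta_1]\times[\lambda_{\min},\lambda_{\max}]$, where $\theta_0,\theta_1\in(0,\pi/2)$, $A<\cot\theta_0$ and $0<\lambda_{\min}<\lambda_{\max}$.
\item[] \textbf{(A2)}: $\Theta'\subset\Theta$ is a closed rectangle with nonempty interior that does not meet the line $\theta=0$.
\end{itemize}

The inequality $A<\cot\theta_0$ ensures the slope condition of \cite{fgk}. We impose no shape condition on the transformed curve. Under A1, $\cos\theta-s\sin\theta\ge c$ for all $s\in[-A,0]$, and in particular $w\ge c$.

It is convenient to measure heights from the chord of $f$. Set
\[
d(x)=b(1-x)-f(x),\qquad \tau=\frac{\sin\theta}{w},\qquad \mu=\frac{\lambda}{w},\qquad h=\lambda(b\cos\theta-\sin\theta).
\]
Then $d(0)=d(1)=0$, $d(x)\ge ax(1-x)/2$ and $\partial\tau/\partial\theta=w^{-2}$. Substitution gives, for all real $x$ and $z$,
\begin{equation}\label{eq:chord}
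T_\alpha\big(x,\ b(1-x)-z\big)=\big(x+\tau z,\ h(1-x-\tau z)-\mu z\big).
\end{equation}
So the point of the graph of $f$ with abscissa $x$ is sent to the abscissa
\[
v_\theta(x)=x+\tau d(x).
\]
Since $v_\theta'=(\cos\theta-f'\sin\theta)/w\in[c,C]$, the map $v_\theta$ is a diffeomorphism of $[0,1]$. The image of the graph of $f$ is thus the graph of a function $g_\alpha$ on $[0,1]$.

\subsection{Regression model}

For an unknown $\alpha^*=(\theta^*,\lambda^*)\in\Theta$, the data are
\begin{equation}\label{eq:model}
f(x_j)\quad\text{and}\quad Y_j=g_{\alpha^*}(x_j)+\sigma\xi_j,\qquad j=0,\dots,N,
\end{equation}
where the $\xi_j$ are independent standard Gaussian variables and $\sigma\in[0,1]$ is known. For $\Xi\subset\Theta$, the minimax risk is
\[
R_N(\sigma,\Xi)=\inf_{\hat\alpha}\ \sup_{f\in\F,\ \alpha^*\in\Xi}\E|\hat\alpha-\alpha^*|,
\]
the infimum being taken over all estimators based on \eqref{eq:model}.

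\subsection{Estimation}

\subsubsection{Estimation from all the stations}

Let $G_\alpha$ be the piecewise linear function whose graph has vertices $T_\alpha(x_i,f(x_i))$. It is the transform of the linear interpolant of $f$, and it can be computed from the data. For a nonempty $J\subset\{0,\dots,N\}$, let
\begin{equation}\label{eq:LS}
\hat\alpha(J)=\mathop{\mathrm{arg\,min}}_{\alpha\in\Theta}\ \sum_{j\in J}\big(Y_j-G_\alpha(x_j)\big)^2,
\end{equation}
with ties broken lexicographically. The estimator of \cite[Section 2.4.2]{fgk} corresponds to $J=\{0,\dots,N\}$. We denote it by $\tilde\alpha=(\tilde\theta,\tilde\lambda)$.

\begin{theorem}\label{th:all}
Assume A1. For all $\sigma\in[0,1]$,
\begin{itemize}
\item[i)] $\E|\tilde\alpha-\alpha^*|\le C(\sigma N^{-1/2}+N^{-2})$ for all $f\in\F$ and $\alpha^*\in\Theta$;
\item[ii)] $R_N(\sigma,\Theta)\ge c(\sigma N^{-1/2}+N^{-2})$.
\end{itemize}
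Assume also A2, with $\Theta'\subset[-\theta_0,0)\times(\lambda_{\min},\lambda_{\max})$. Then there is $c>0$ such that
\begin{itemize}
\item[iii)] if $\sigma\le cN^{-3/2}$, then $\E|\tilde\alpha-\alpha^*|\ge cN^{-2}$ for every $f\in\F$ and every $\alpha^*\in\Theta'$.
\end{itemize}
\end{theorem}

The term $N^{-2}$ in ii) is obtained from angles of order $1/N$. Part iii) shows that $\tilde\alpha$ also stalls at $N^{-2}$ for fixed negative angles, whatever the reference. At fixed nonzero angles one can do better.

\subsubsection{Estimation from selected stations}

Define
\[
r=r_N(\sigma):=\sigma N^{-1/2}+\sigma^{2/3}N^{-1}+\sigma^{1/3}N^{-5/3}+N^{-5/2},\qquad n:=1+\lfloor\sigma^2/r^2\rfloor .
\]
The distance from $x$ to the transformed grid,
\[
\Delta_\theta(x)=\min_{0\le i\le N}|x-v_\theta(x_i)|,
\]
can be computed from the data. Fix an integer $M\ge8$, large enough in terms of $a,A,\Theta$ for Lemma \ref{lem:geo} below, and put $I_l=[(l-1)/M,\,l/M)$ for $l=1,\dots,M$. If $n>N/(2M)$, set $\hat\alpha=\tilde\alpha$. Otherwise:
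\begin{itemize}
\item round $\tilde\theta$ to the nearest point $\theta^\flat$ of $[-\theta_0,\theta_1]\cap N^{-7/4}\Z$;
\item in each $I_l$, keep the $n$ stations with the smallest values of $\Delta_{\theta^\flat}(x_j)$, ties being broken by index, and call $J(\theta^\flat)$ the set of indices kept;
\item set $\hat\alpha=\hat\alpha(J(\theta^\flat))$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume A1 and A2. For all $\sigma\in[0,1]$,
\begin{itemize}
\item[i)] $\E|\hat\alpha-\alpha^*|\le C\,r_N(\sigma)$ for all $f\in\F$ and $\alpha^*\in\Theta'$;
\item[ii)] $R_N(\sigma,\Theta')\ge c\,r_N(\sigma)$.
\end{itemize}
The lower bound also holds for the estimation of $\theta^*$ alone and of $\lambda^*$ alone.
\end{theorem}

Up to constants, the four regimes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Noise level & Minimax risk on $\Theta'$ & Stations in the final fit\\
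\hline
$N^{-3/2}\le\sigma\le1$ & $\sigma N^{-1/2}$ & $N$\\
$N^{-2}\le\sigma\le N^{-3/2}$ & $\sigma^{2/3}N^{-1}$ & $\sigma^{2/3}N^{2}$\\
$N^{-5/2}\le\sigma\le N^{-2}$ & $\sigma^{1/3}N^{-5/3}$ & $\sigma^{4/3}N^{10/3}$\\
$0\le\sigma\le N^{-5/2}$ & $N^{-5/2}$ & $1$\\
\hline
\end{tabular}
\end{center}
In particular, the parametric rate $\sigma N^{-1/2}$ is attainable uniformly over $\F\times\Theta'$ if and only if $\sigma N^{3/2}$ stays bounded away from zero.

\section{Examples and applications}\label{sec:ex}

\subsection{A toy example}

In units of the mesh, the station $x_i$ is sent to
\begin{equation}\label{eq:phi}
Nv_\theta(x_i)=i+\varphi(i),\qquad \varphi(t):=N\tau d(t/N),\qquad \varphi''(t)=-\frac{\tau}{N}f''(t/N).
\end{equation}
It therefore lands within $\gamma/N$ of a station exactly when $\|\varphi(i)\|\le\gamma$.

Take $f(x)=b(1-x)^2$ and a fixed angle $\theta>0$. Then $\varphi(t)=\tau b\,t(N-t)/N$. This parabola crosses an integer level within $O(\sqrt N)$ of its vertex, and its slope at the crossing is $O(N^{-1/2})$. Hence some station near the middle lies within $O(N^{-3/2})$ of the transformed grid. The interpolation error at that station is $O(N^{-5/2})$.

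If instead $\tau b=1/N$, then $0\le\varphi\le1/4$. No station moves far enough to approach its neighbour, and there is no close coincidence in the middle of the interval. This accounts for the difference between the two theorems.

\subsection{Aeronautic loads}

For a beam with a free end at $x=1$, the bending moment $f$ satisfies $f(1)=f'(1)=0$, and $f''$ is the load per unit span. So $\F$ is the set of bending moments created by a continuous load between $a$ and $A$. Suppose that the moments are computed exactly and that $\alpha^*\in\Theta'$. By Theorem \ref{th:main}, the number of equispaced stations needed to guarantee an accuracy $\varepsilon$ is of order $\varepsilon^{-2/5}$. In the setting of Theorem \ref{th:all} iii), the fit on all the stations needs of order $\varepsilon^{-1/2}$ stations. These statements are asymptotic, and we make no numerical claim about the data of \cite{fgk}.

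\section{Proofs and technical results}\label{sec:proofs}

\subsection{Technical results}

Lemmas \ref{lem:many} and \ref{lem:few} count integer points. Lemmas \ref{lem:geo} and \ref{lem:LS} control the estimators \eqref{eq:LS}, and Lemma \ref{lem:pair} builds the alternatives for the lower bounds. We fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$ and hence $\chi'(0)=0$.

We claim no novelty for the first lemma. Part i) is van der Corput's estimate. Part ii) applies the argument of Bambah and Chowla \cite{bambah} at each rational slope, as in the work of Huxley \cite{huxley96}. We prove it in the form that we need.

\begin{lemma}\label{lem:many}
Fix $0<\kappa_1\le\kappa_2$ and $\rho\in(0,1]$. Let $I$ be a closed interval of length $\rho N$, and let $\varphi\in C^2(I)$ satisfy $\kappa_1/N\le|\varphi''|\le\kappa_2/N$. For $0<\gamma\le1/2$, let $Z(\gamma)$ be the number of integers $i\in I$ with $\|\varphi(i)\|\le\gamma$. Then
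\begin{itemize}
\item[i)] $|Z(\gamma)-2\gamma\rho N|\le CN^{2/3}$;
\item[ii)] $Z(\gamma)\ge cL_N(\gamma)$ whenever $\gamma\ge CN^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:many}]
i) Put $S_k=\sum_{i\in I\cap\Z}\exp(2\pi\sqrt{-1}\,k\varphi(i))$ for $k\ge1$. The second derivative test \cite[Theorem 2.2]{gk} gives
\[
|S_k|\le C\big(N\sqrt{k/N}+\sqrt{N/k}\big)\le C\sqrt{kN}.
\]
By the Erd\H{o}s--Tur\'an inequality \cite[Chapter 1]{montgomery}, for every integer $H\ge1$,
\[
\big|Z(\gamma)-2\gamma\,\#(I\cap\Z)\big|\le C\Big(\frac NH+\sum_{k\le H}\frac{|S_k|}{k}\Big)\le C\Big(\frac NH+\sqrt{HN}\Big).
\]
Take $H=\lceil N^{1/3}\rceil$.

ii) By i), there is $C_1$ such that $Z(\gamma)\ge\rho N\gamma$ for $\gamma\ge C_1N^{-1/3}$. Let now $\gamma<C_1N^{-1/3}$. We may assume $\varphi''>0$. Put $Q=\epsilon N\gamma^2$, where $\epsilon$ is a small constant. Then $Q^3\le(\epsilon C_1^2)^3N\le N$.

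Let $s=p/q$ be a reduced fraction with $q\le Q$, such that $s=\varphi'(t_s)$ for some $t_s$ in the middle third of $I$. One of the lines $y=st+m/q$, $m\in\Z$, lies above the tangent at $t_s$ by a height in $(0,1/q]$. It meets the graph at some $t'\in(t_s,\,t_s+\sqrt{2N/(\kappa_1q)}\,]$. This line contains an integer point with abscissa $i_s\in[t',t'+q)$. As $q^3\le N$, we have $0<i_s-t_s\le C\sqrt{N/q}$, so $i_s\in I$. On $[t_s,i_s]$ we have $|\varphi'-s|\le C/\sqrt{qN}$. Therefore
\[
\|\varphi(i_s)\|\le C\sqrt{q/N}\le C\sqrt\epsilon\,\gamma .
\]
Suppose that $i_s=i_{s'}$ for two such fractions $s<s'$. Then
\[
\frac{N}{\kappa_2qQ}\le t_{s'}-t_s\le C\sqrt{N/q},
\]
which forces $N\le CQ^3$. The constants here do not depend on $\epsilon$. For $\epsilon$ small, the $i_s$ are thus distinct and are all counted by $Z(\gamma)$.

On the middle third of $I$, the values of $\varphi'$ cover an interval of length at least $\kappa_1\rho/3$. By M\"obius inversion, any interval of length $\ell\le1$ contains $3\ell Q^2/\pi^2+O(Q\log Q)$ reduced fractions with denominator at most $Q$. If $\gamma\sqrt N$ exceeds a large constant, then $Q$ is large and $Z(\gamma)\ge cQ^2\ge cN^2\gamma^4$.
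\end{proof}

The next lemma shows that part ii) is sharp at every scale $\gamma$, even for small perturbations of a parabola.

\begin{lemma}\label{lem:few}
Fix a quadratic irrational $\beta>0$ and $\eta\in(0,\beta]$, and let $\psi_0(t)=\beta t(t-N)/N$. For each $\gamma\in(0,1/2]$ there is a smooth function $\psi$ on $[0,N]$, equal to $\psi_0$ near $0$ and $N$, such that $|\psi''-\psi_0''|\le\eta/N$ and
\[
\#\{i\in\Z:\ 0<i<N,\ \|\psi(i)\|\le\gamma\}\le CL_N(\gamma).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:few}]
By Liouville's inequality, there is $\nu\in(0,1]$ with $|\beta-p/q|\ge\nu/q^2$ for all fractions $p/q$. Let $\epsilon>0$ be small in terms of $\beta$ and $\eta$. If $\gamma>\epsilon^3N^{-1/3}$, then $\psi=\psi_0$ works by Lemma \ref{lem:many} i). Assume from now on that $\gamma\le\epsilon^3N^{-1/3}$, and put $Q=\lfloor\epsilon N^{1/3}\rfloor$. Then
\begin{equation}\label{eq:small}
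Q^3\le\epsilon^3N,\qquad \gamma Q\le\epsilon^4,\qquad \gamma/Q^2\le4\epsilon/N .
\end{equation}

\emph{Step 1: placing the rational tangents midway between lattice lines.}
Let $\mathcal Q$ be the set of reduced fractions $s=p/q\in(-\beta,\beta)$ with $q\le Q$. For $s\in\mathcal Q$, put
\[
t_s=\frac{N(\beta+s)}{2\beta},\qquad \ell_s=\frac{\nu N}{8\beta qQ},
\]
so that $\psi_0'(t_s)=s$. The fraction $s$ is at distance at least $\nu/(qQ)$ from $\pm\beta$ and from the other elements of $\mathcal Q$. So $t_s$ is at distance at least $4\ell_s$ from $0$, from $N$ and from every other $t_{s'}$. The intervals $[t_s-\ell_s,t_s+\ell_s]$ are therefore disjoint and contained in $(0,N)$.

Choose $z_s\in[0,1/q)$ such that $q(\psi_0(t_s)+z_s-st_s)\in\Z+\frac12$, and set
\[
\psi_1(t)=\psi_0(t)+\sum_{s\in\mathcal Q}z_s\,\chi\Big(\frac{t-t_s}{\ell_s}\Big).
\]
By \eqref{eq:small}, $|\psi_1''-\psi_0''|\le CQ^3/N^2\le\eta/(2N)$. Hence $\beta/N\le\psi_1''\le3\beta/N$, and $\psi_1'$ increases from $-\beta$ to $\beta$. Moreover,
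\begin{equation}\label{eq:mid}
\psi_1'(t_s)=s,\qquad q\big(\psi_1(t_s)-st_s\big)\in\Z+\tfrac12\qquad(s\in\mathcal Q).
\end{equation}

\emph{Step 2: counting the crowded points.}
Let $S$ be the set of integers $i\in[0,N]$ with $\|\psi_1(i)\|\le4\gamma$. It contains $0$ and $N$. Call $i\in S$ \emph{crowded} if some $i'\in S$ satisfies $0<|i-i'|\le Q$. We show that there are at most $CN^2\gamma^4$ crowded points.

Take such $i,i'$, and let $m,m'$ be the integers nearest to $\psi_1(i),\psi_1(i')$. Write $(m-m')/(i-i')=s=p/q$ in lowest terms, so that $q\le|i-i'|\le Q$. By the mean value theorem, $|\psi_1'(t)-s|\le8\gamma/q$ for some $t$ between $i$ and $i'$. Since $8\gamma/q<\nu/q^2$ and $|\psi_1'|\le\beta$, this forces $s\in\mathcal Q$. Let
\[
D_s(t)=\psi_1(t)-\psi_1(t_s)-s(t-t_s)\ge0
\]
be the height of the graph above its tangent of slope $s$. The bound on $\psi_1''$ gives
\begin{equation}\label{eq:up}
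|D_s'(i)|\le8\gamma/q+3\beta Q/N .
\end{equation}
By \eqref{eq:mid}, there is an integer $k$ such that
\begin{equation}\label{eq:k}
qm-pi-q\big(\psi_1(t_s)-st_s\big)=k-\tfrac12 .
\end{equation}
Thus $i$ belongs to
\[
E_{s,k}=\big\{t\in[0,N]:\ |D_s(t)-(k-\tfrac12)/q|\le4\gamma\big\}.
\]
As $D_s\ge0$ and $4\gamma\le1/(4q)$, we have $k\ge1$, and $D_s\ge k/(4q)$ on $E_{s,k}$. Integrating $(D_s'^{\,2})'=2D_s'D_s''$ from $t_s$ gives $D_s'^{\,2}\ge2\beta D_s/N$. Consequently
\begin{equation}\label{eq:low}
|D_s'|\ge\omega:=\sqrt{\frac{\beta k}{2qN}}\qquad\text{on }E_{s,k}.
\end{equation}
By \eqref{eq:small}, $3\beta Q/N\le\omega/2$. Comparing \eqref{eq:up} and \eqref{eq:low}, we obtain
\[
1\le\frac{16\gamma}{q\omega}=\sqrt{\frac{K}{kq}},\qquad\text{where }K:=\frac{512N\gamma^2}{\beta}.
\]
So only the pairs $(s,k)$ with $kq\le K$ occur.

Given $(s,k)$, equation \eqref{eq:k} determines $i$ modulo $q$. By convexity and \eqref{eq:low}, the set $E_{s,k}$ consists of at most two intervals, each of length at most $8\gamma/\omega$. The pair $(s,k)$ therefore accounts for at most $2+16\gamma/(q\omega)\le3\sqrt{K/(kq)}$ crowded points. At most $(2\beta+1)q$ elements of $\mathcal Q$ have denominator $q$. Hence the number of crowded points is at most
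\[
\sum_{1\le q\le K}(2\beta+1)q\sum_{1\le k\le K/q}3\sqrt{\frac K{kq}}\ \le\ 6(2\beta+1)K^2\ \le\ CN^2\gamma^4 .
\]

\emph{Step 3: avoiding the other points.}
Let $S_0$ be the set of $i\in S\setminus\{0,N\}$ that are not crowded and satisfy $\|\psi_1(i)\|\le\gamma$. Set
\[
\psi(t)=\psi_1(t)+3\gamma\sum_{i\in S_0}\chi\Big(\frac{3(t-i)}{Q}\Big).
\]
The supports of these bumps are disjoint. None contains a point of $S$ other than its centre, so they all lie in $(0,N)$. By \eqref{eq:small}, $|\psi''-\psi_1''|\le C\gamma/Q^2\le\eta/(2N)$.

Let $0<i<N$. If $i\notin S$, then $\|\psi(i)\|>4\gamma-3\gamma$. If $i\in S_0$, then $\psi(i)$ exceeds an integer by an amount in $[2\gamma,4\gamma]$, so $\|\psi(i)\|\ge2\gamma$. If $i\in S\setminus S_0$ is not crowded, then $\|\psi(i)\|=\|\psi_1(i)\|>\gamma$. Only crowded points can therefore satisfy $\|\psi(i)\|\le\gamma$. Since $L_N(\gamma)=N^2\gamma^4$ in the present range, the lemma follows.
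\end{proof}

We return to the transformation model, and assume A1 from now on.

\begin{lemma}\label{lem:geo}
Let $f\in\F$, $\alpha,\bar\alpha\in\Theta$ and $\delta=|\alpha-\bar\alpha|$. Then
\begin{itemize}
\item[i)] $|g_\alpha'|\le C$, and $c\Delta_\theta/N\le G_\alpha-g_\alpha\le C\Delta_\theta/N\le CN^{-2}$ on $[0,1]$;
\item[ii)] $\|g_\alpha-g_{\bar\alpha}\|_\infty+\|G_\alpha-G_{\bar\alpha}\|_\infty\le C\delta$;
\item[iii)] if $M$ is large enough in terms of $a,A,\Theta$, then $|G_\alpha-G_{\bar\alpha}|\ge c\delta$ throughout at least one of the intervals $I_l$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
i) By \eqref{eq:chord}, $g_\alpha\circ v_\theta=h(1-v_\theta)-\mu d$. Differentiating, we get
\[
g_\alpha'\circ v_\theta=-h-\mu d'/v_\theta',\qquad g_\alpha''\circ v_\theta=\mu f''/(v_\theta')^{3}\in[c,C].
\]
The function $G_\alpha$ interpolates $g_\alpha$ linearly at the nodes $v_\theta(x_i)$, whose spacings lie in $[c/N,C/N]$. Between consecutive nodes $u<u'$, the error at $x$ is $\frac12g_\alpha''(\zeta)(x-u)(u'-x)$ for some $\zeta$. This proves i). We also have $|G_\alpha'-g_\alpha'|\le C/N$ outside the nodes.

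ii) The linear part of $T_\alpha$ has determinant $\mu\ge c$. So the affine map $U=T_{\bar\alpha}T_\alpha^{-1}-\mathrm{Id}$ has coefficients bounded by $C\delta$. Write $(U_1,U_2)=U(x,g_\alpha(x))$. The point $(x+U_1,g_\alpha(x)+U_2)$ is on the graph of $g_{\bar\alpha}$, so
\begin{equation}\label{eq:H}
H(x):=g_\alpha(x)-g_{\bar\alpha}(x)=U_1\int_0^1g_{\bar\alpha}'(x+tU_1)\,dt-U_2 .
\end{equation}
As functions of $x$, $U_1$ and $U_2$ are bounded by $C\delta$ and are $C\delta$-Lipschitz. Since $g_{\bar\alpha}'$ and $g_{\bar\alpha}''$ are bounded, the same is true of $H$.

Formula \eqref{eq:H} also holds with $G$ in place of $g$. By i), this replacement changes $U_1$ and $U_2$ by at most $C\delta N^{-2}$, and the integrand by at most $C/N$. Hence
\begin{equation}\label{eq:GH}
\|G_\alpha-G_{\bar\alpha}-H\|_\infty\le C\delta/N ,
\end{equation}
and ii) follows.

iii) Let $e_\alpha(x)=g_\alpha(0)(1-x)-g_\alpha(x)$. Then $e_\alpha\circ v_\theta=\mu d$ and $\|e_\alpha-e_{\bar\alpha}\|_\infty\le2\|H\|_\infty$. A change of variable and an integration by parts give
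\[
\int_0^1e_\alpha=\mu\int_0^1d,\qquad \int_0^1xe_\alpha(x)\,dx=\mu\int_0^1x\,d(x)\,dx+\frac{\mu\tau}2\int_0^1d^2 .
\]
Since $d(x)\ge ax(1-x)/2$, we deduce that $|\mu-\bar\mu|+|\tau-\bar\tau|\le C\|H\|_\infty$, where the bars refer to $\bar\alpha$. As $\partial\tau/\partial\theta=w^{-2}$ and $\lambda=\mu w$, it follows that $\|H\|_\infty\ge c\delta$. Because $H$ is $C\delta$-Lipschitz, for $M$ large we have $|H|\ge c\delta/2$ on one of the $I_l$. We conclude with \eqref{eq:GH}.
\end{proof}

Write $\langle u,u'\rangle_J=|J|^{-1}\sum_{j\in J}u(x_j)u'(x_j)$, with associated norm $\|\cdot\|_J$. Call a nonempty set $J$ \emph{balanced} if each $I_l$ contains at least $|J|/(2M)$ of the $x_j$, $j\in J$. The full index set and the sets $J(\theta^\flat)$ are balanced.

\begin{lemma}\label{lem:LS}
Let $J$ be a non-random balanced set, and put $b_J=\max_{j\in J}\Delta_{\theta^*}(x_j)/N$. For all $t\ge1$,
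\[
\PP\big(|\hat\alpha(J)-\alpha^*|>Cb_J+t\sigma|J|^{-1/2}\big)\le Ce^{-ct^2}.
\]
In particular, $\E|\hat\alpha(J)-\alpha^*|\le C(b_J+\sigma|J|^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:LS}]
By Lemma \ref{lem:geo}, $c|\alpha-\bar\alpha|\le\|G_\alpha-G_{\bar\alpha}\|_J\le C|\alpha-\bar\alpha|$ and $\|G_{\alpha^*}-g_{\alpha^*}\|_J\le Cb_J$. Put $\delta=|\hat\alpha(J)-\alpha^*|$, $\sigma_J=\sigma|J|^{-1/2}$ and
\[
W(\alpha)=|J|^{-1/2}\sum_{j\in J}\xi_j\,(G_\alpha-G_{\alpha^*})(x_j).
\]
Comparing the values of the contrast at $\hat\alpha(J)$ and at $\alpha^*$ gives
\begin{equation}\label{eq:basic}
c\delta^2\le Cb_J\delta+2\sigma_JW(\hat\alpha(J)).
\end{equation}
This settles the case $\sigma=0$. Let $\sigma>0$.

The centred Gaussian process $W$ is indexed by a subset of the plane, vanishes at $\alpha^*$, and satisfies $\E(W(\alpha)-W(\bar\alpha))^2\le C|\alpha-\bar\alpha|^2$. By Dudley's entropy bound, its supremum over $|\alpha-\alpha^*|\le\rho$ has mean at most $C\rho$. By Gaussian concentration, this supremum exceeds $u\rho$ with probability at most $Ce^{-cu^2}$, for all $u,\rho>0$ (see \cite[Chapters 5 and 13]{blm}).

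Suppose that $\delta$ exceeds a large enough multiple of $b_J$, and that $2^kt\sigma_J<\delta\le2^{k+1}t\sigma_J$ with $k\ge0$. Then \eqref{eq:basic} gives $W(\hat\alpha(J))\ge c4^kt^2\sigma_J$. Taking $\rho=2^{k+1}t\sigma_J$, we see that this event has probability at most $Ce^{-c4^kt^2}$. It remains to sum over $k$.
\end{proof}

The last lemma shows that a change of the parameters can be absorbed by a change of the reference between the stations, except at the close coincidences.

\begin{lemma}\label{lem:pair}
Fix $\eta>0$. Let $f\in\F$ satisfy $a+\eta\le f''\le A-\eta$. Let $\alpha\in\Theta$ be at distance at least $\eta$ from the boundary of $\Theta$, with $|b\cos\theta-\sin\theta|\ge\eta$. For $\gamma\in(0,1]$, put $t_j=v_\theta^{-1}(x_j)$ and
\[
B=\{0<j<N:\ \|Nt_j\|<\gamma d(t_j)\}.
\]
There exist $\bar f\in\F$ and $\bar\alpha=(\bar\theta,\bar\lambda)\in\Theta$ with the following properties, where $\bar g$ is the transform of $\bar f$ by $T_{\bar\alpha}$:
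\begin{itemize}
\item[i)] $|\bar\theta-\theta|$ and $|\bar\lambda-\lambda|$ both lie in $[c\gamma N^{-2},C\gamma N^{-2}]$;
\item[ii)] $\bar f(x_j)=f(x_j)$ for all $j$;
\item[iii)] $\bar g(x_j)=g_\alpha(x_j)$ for $j\notin B$, and $|\bar g(x_j)-g_\alpha(x_j)|\le C\gamma N^{-2}$ for $j\in B$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Let $\delta=\epsilon\gamma N^{-2}$, where $\epsilon$ is a small constant. Put $\bar\theta=\theta+\delta$, and define $\bar\lambda$ by
\[
\bar\lambda(b\cos\bar\theta-\sin\bar\theta)=\lambda(b\cos\theta-\sin\theta).
\]
The derivative of $b\cos\theta-\sin\theta$ is $-w$, so i) holds, and $\bar\alpha\in\Theta$.

The two parameters have the same value of $h$. By \eqref{eq:chord}, $T_\alpha$ and $T_{\bar\alpha}$ thus coincide on the chord $y=b(1-x)$. So the affine map $T_{\bar\alpha}^{-1}T_\alpha-\mathrm{Id}$ vanishes on the chord, and its coefficients are bounded by $C\delta$. The points $(u_j,y_j):=T_{\bar\alpha}^{-1}T_\alpha(t_j,f(t_j))$ therefore satisfy
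\[
|u_j-t_j|+|y_j-f(t_j)|\le C\delta\,d(t_j),\qquad T_{\bar\alpha}(u_j,y_j)=(x_j,g_\alpha(x_j)).
\]
In particular $u_0=0$ and $u_N=1$. Since $t_{j+1}-t_j\ge c/N$, there is a constant $\rho>0$ with $u_{j+1}-u_j\ge3\rho/N$. Put $z_j=y_j-f(u_j)$. Then $|z_j|\le C\delta\,d(t_j)$, and $z_0=z_N=0$. For $0<j<N$ with $j\notin B$,
\[
|\sin(\pi Nu_j)|\ge2\|Nu_j\|\ge2(\gamma-CN\delta)\,d(t_j)\ge\gamma d(t_j)>0 .
\]
We may thus define
\[
\bar f(x)=f(x)+\sum_{0<j<N,\ j\notin B}z_j\,\frac{\sin(\pi Nx)}{\sin(\pi Nu_j)}\,\chi\Big(\frac{N(x-u_j)}{\rho}\Big).
\]
The terms of the sum have disjoint supports inside $(0,1)$ and vanish at every station. Their second derivatives are bounded by $CN^2\delta/\gamma=C\epsilon\le\eta$. So $\bar f\in\F$ and ii) holds. As $\bar f(0)=b$, the map $T_{\bar\alpha}$ is the same for $f$ and for $\bar f$.

If $j\notin B$, then $\bar f(u_j)=y_j$, whence $\bar g(x_j)=g_\alpha(x_j)$. If $j\in B$, then $\bar f(u_j)=y_j-z_j$. The graph of $\bar g$ then passes within $C\delta$ of $(x_j,g_\alpha(x_j))$, and we conclude because $|\bar g'|\le C$.
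\end{proof}

\subsection{Proofs of Theorems \ref{th:all} and \ref{th:main}}

The lower bounds use Le Cam's two-point argument \cite[Chapter 2]{tsybakov} in the following form. Suppose that $(f,\alpha)$ and $(\bar f,\bar\alpha)$ have the same reference values at the stations, and that their transformed curves $g$ and $\bar g$ satisfy
\begin{equation}\label{eq:lecam}
V:=\sum_{j=0}^N\big(\bar g(x_j)-g(x_j)\big)^2\le\sigma^2 .
\end{equation}
The two laws of the data are then within $1/2$ in total variation. This follows from Pinsker's inequality if $\sigma>0$, and the laws are equal if $\sigma=0$. So every estimator of the angle has risk at least $|\bar\theta-\theta|/4$ under one of the two laws, and likewise for the scale.

As a first use, fix $f$ and an interior point $\alpha$ of $\Xi$, where $\Xi$ is $\Theta$ or $\Theta'$. Take $\bar f=f$ and $\bar\alpha=\alpha+c\sigma N^{-1/2}(1,1)$. By Lemma \ref{lem:geo} ii), \eqref{eq:lecam} holds for $c$ small. Hence
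\begin{equation}\label{eq:param}
R_N(\sigma,\Xi)\ge c\sigma N^{-1/2},
\end{equation}
and the same bound holds for each coordinate.

\medskip
\begin{proof}[Proof of Theorem \ref{th:all}]
i) Apply Lemma \ref{lem:LS} to the full index set, for which $b_J\le CN^{-2}$.

ii) Let $f_0(x)=b(1-x)^2$ with $b=(a+A)/4$, so that $f_0''=(a+A)/2$ and $d(x)=bx(1-x)$. Put $\gamma=\min(1,1/b)$. Choose $\theta$ such that $\tau=\gamma/N$, and let $\lambda=(\lambda_{\min}+\lambda_{\max})/2$. Then $Nt_j=j-\gamma d(t_j)$ and $0\le\gamma d\le1/4$. So $\|Nt_j\|=\gamma d(t_j)$, and the set $B$ of Lemma \ref{lem:pair} is empty. That lemma applies with $\eta$ independent of $N$, and gives an alternative at distance at least $cN^{-2}$ with $V=0$. Together with \eqref{eq:param}, this proves ii).

iii) Write $g=g_{\alpha^*}$ and $\delta=|\tilde\alpha-\alpha^*|$, and let $J$ be the full index set. Since $\theta^*\le-c$,
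\[
g(v_{\theta^*}(x))=\lambda^*\big((1-x)|\sin\theta^*|+f(x)\cos\theta^*\big)\ge c(1-x).
\]
Hence $g\ge0$ on $[0,1]$ and $g\ge c$ on $[0,1/2]$. By \eqref{eq:phi} and Lemma \ref{lem:many} i), at most $N/4+CN^{2/3}$ stations satisfy $\Delta_{\theta^*}(x_j)\le1/(8N)$. So at least $N/6$ stations of $[0,1/2]$ do not. Lemma \ref{lem:geo} i) now gives
\begin{equation}\label{eq:bias}
\langle G_{\alpha^*}-g,\ g\rangle_J\ge cN^{-2}.
\end{equation}

If $\tilde\lambda$ equals $\lambda_{\min}$ or $\lambda_{\max}$, then $\delta\ge c$. Otherwise, since $G_\alpha$ is proportional to $\lambda$, the first order condition in $\lambda$ reads $\langle G_{\tilde\alpha}-g,G_{\tilde\alpha}\rangle_J=\sigma\langle\xi,G_{\tilde\alpha}\rangle_J$. It implies $\langle G_{\tilde\alpha}-g,g\rangle_J\le\sigma\langle\xi,G_{\tilde\alpha}\rangle_J$. With \eqref{eq:bias} and Lemma \ref{lem:geo} ii), we get
\[
cN^{-2}\le C\delta\,(1+\sigma\|\xi\|_J)+\sigma|\langle\xi,G_{\alpha^*}\rangle_J| .
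\]
By Markov's inequality, with probability at least $1/2$ we have both $\|\xi\|_J\le2$ and $|\langle\xi,G_{\alpha^*}\rangle_J|\le CN^{-1/2}$. On this event $\delta\ge cN^{-2}$, provided that $\sigma N^{3/2}$ is below a small constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
i) Suppose first that $n>N/(2M)$. Then $\sigma^{2/3}N^{-1}\le r\le C\sigma N^{-1/2}$, so $\sigma\ge cN^{-3/2}$ and $N^{-2}\le Cr$. Theorem \ref{th:all} i) gives the result.

Suppose now that $n\le N/(2M)$. Then $\sigma<N^{-3/2}$, because otherwise $r\le4\sigma N^{-1/2}$ and $n>N/16$. Put $\gamma=N^2r$. We have $\gamma\ge N^{-1/2}$, $\gamma^3\ge\sigma N$ and $\gamma^3\ge\sigma^2N^3$. These inequalities give $L_N(\gamma)\ge1$ and $L_N(\gamma)\ge\sigma^2N^4/\gamma^2=\sigma^2/r^2$. Hence
\begin{equation}\label{eq:n}
n\le2L_N(\gamma).
\end{equation}

We claim that each $I_l$ contains $n$ stations with $\Delta_{\theta^*}(x_j)\le C\gamma/N$. Let $C_0\ge1$ be a large constant. If $C_0\gamma>1/2$, the claim holds because $\Delta_{\theta^*}\le C/N$ everywhere. Otherwise, let $\varphi$ be given by \eqref{eq:phi} with $\theta=\theta^*$. By A2, $c/N\le|\varphi''|\le C/N$. The preimage under $v_{\theta^*}$ of the middle third of $I_l$ has length at least $c$. By Lemma \ref{lem:many} ii), it contains at least
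\[
cL_N(C_0\gamma)\ge cC_0L_N(\gamma)
\]
points $x_i$ with $\|\varphi(i)\|\le C_0\gamma$, where $c$ does not depend on $C_0$. Each of them is sent within $C_0\gamma/N$ of a station of $I_l$. Since $v_{\theta^*}'\ge c$ and $C_0\gamma\le1/2$, the number of times that a given station is obtained is bounded independently of $C_0$. For $C_0$ large, the claim follows from \eqref{eq:n}.

Let $\Lambda$ be the set of points of $[-\theta_0,\theta_1]\cap N^{-7/4}\Z$ within $2N^{-7/4}$ of $\theta^*$. It has at most five elements. Since $\sigma N^{-1/2}\le N^{-2}$, Lemma \ref{lem:LS} for the full index set gives
\[
\PP(\theta^\flat\notin\Lambda)\le\PP(|\tilde\theta-\theta^*|>N^{-7/4})\le Ce^{-c\sqrt N}.
\]
For $\theta\in\Lambda$ we have $|\Delta_\theta-\Delta_{\theta^*}|\le CN^{-7/4}\le C\gamma/N$. By the claim, the stations selected with the angle $\theta$ satisfy $\Delta_\theta(x_j)\le C\gamma/N$, and hence $\Delta_{\theta^*}(x_j)\le C\gamma/N$. So $J(\theta)$ is a non-random balanced set with $b_{J(\theta)}\le Cr$ and $\sigma|J(\theta)|^{-1/2}\le\sigma n^{-1/2}\le r$. By Lemma \ref{lem:LS},
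\[
\E|\hat\alpha-\alpha^*|\le\sum_{\theta\in\Lambda}\E|\hat\alpha(J(\theta))-\alpha^*|+Ce^{-c\sqrt N}\le Cr .
\]

ii) If $\sigma\ge N^{-3/2}$, then $r\le4\sigma N^{-1/2}$ and \eqref{eq:param} suffices. Let $\sigma<N^{-3/2}$ and put
\[
\gamma_0=\max\big(N^{-1/2},\ (\sigma N)^{1/3},\ \sigma^{2/3}N\big)\le1 .
\]
Then $r\le4\gamma_0N^{-2}$. Let $\gamma=\epsilon\gamma_0$, where the constant $\epsilon\in(0,1/2]$ will be chosen last.

Let $b=(a+A)/4$ and $f_0(x)=b(1-x)^2$ as before. Since $\tau$ is a continuous and strictly increasing function of $\theta$, we can fix an interior point $\alpha$ of $\Theta'$ such that $\beta:=|\tau|b$ belongs to $\sqrt2+\mathbb Q$ and $b\cos\theta\ne\sin\theta$. This point depends neither on $N$ nor on $\sigma$. Take $\psi$ from Lemma \ref{lem:few} with $\eta=\min(\beta,|\tau|(A-a)/4)$, and set
\[
f(x)=f_0(x)+\frac{(\psi-\psi_0)(Nx)}{|\tau|N}.
\]
Then $f=f_0$ near $0$ and $1$, and $|f''-(a+A)/2|\le(A-a)/4$. So $f\in\F$ and $f(0)=b$. For this reference, $d(x)=-\psi(Nx)/(|\tau|N)$, and the function $\varphi$ of \eqref{eq:phi} equals $\pm\psi$.

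Let $C_1\ge1$ be a constant that bounds $\|v_\theta'\|_\infty\|d\|_\infty$. Apply Lemma \ref{lem:pair} to $(f,\alpha)$, with $\gamma/C_1$ in place of $\gamma$. For $j\in B$, let $i$ be an integer nearest to $Nt_j$. Then
\[
|i+\varphi(i)-j|=N|v_\theta(x_i)-v_\theta(t_j)|<\gamma\le1/2 .
\]
So $i$ determines $j$, and we have $0<i<N$ and $\|\psi(i)\|\le\gamma$. Lemma \ref{lem:few} gives $|B|\le CL_N(\gamma)$. The alternative of Lemma \ref{lem:pair} therefore satisfies
\[
V\le C|B|\,\gamma^2N^{-4}\le CL_N(\gamma)\,\gamma^2N^{-4},
\]
with constants that do not depend on $\epsilon$. There are three cases.
\begin{itemize}
\item If $\gamma_0=N^{-1/2}$, then $|B|\le C\epsilon^4$. For $\epsilon$ small, $B$ is empty and $V=0$.
\item If $\gamma_0=(\sigma N)^{1/3}$, then $V\le C\gamma^6N^{-2}=C\epsilon^6\sigma^2$.
\item If $\gamma_0=\sigma^{2/3}N$, then $V\le C\gamma^3N^{-3}=C\epsilon^3\sigma^2$.
\end{itemize}
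For $\epsilon$ small, \eqref{eq:lecam} holds in each case. Finally, $\bar\alpha\in\Theta'$ for $N$ large, and both coordinates of $\bar\alpha-\alpha$ are at least $c\gamma N^{-2}\ge cr$ in absolute value.
\end{proof}

\section{Perspectives and conclusion}\label{sec:end}

On a regular grid and over the class $\F$, the estimator of \cite{fgk} has the optimal rate as long as $\sigma\ge N^{-3/2}$. Below this level, and for angles away from zero, a second fit on selected stations improves the rate by a factor of up to $\sqrt N$. No estimator can improve it further.

Several questions remain. Our estimator uses the value of $\sigma$, and we have not studied the cost of adapting to it. We have not described the transition between angles of order $1/N$ and fixed angles. Our lower bound tunes the reference to the grid, so it does not apply to the random grid of \cite{fgk}. Finally, the construction of Lemma \ref{lem:few} controls only two derivatives. For smoother references, the same approach leads to the question of how far a smoother convex arc can stay from the integer lattice.

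\end{document}
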